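# PSEUDORANDOM GENERATORS AS TRAINING SETS: DETERMINISTIC LEARNING BEYOND AC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract.**

- Constant depth circuits of size $M$ with $m$ symmetric or threshold gates can be learnt deterministically, from one explicit training set, in time $\exp\big((m+1)^2\,2^{O(\sqrt{\log M})}\big)$. This is $2^{n^{o(1)}}$ for polynomial size and $n^{o(1)}$ such gates. For every $\alpha>0$, the same holds for De Morgan formulas of size $s$ in time $2^{s^{1/3+\alpha}}$, and for branching programs in time $2^{s^{1/2+\alpha}}$.

  These exponents match the seed lengths of the generators of Luby, Veličković and Wigderson (for one gate), and of Impagliazzo, Meka and Zuckerman. They extend Sitharam's theorem for $AC^0$ to classes that have no Fourier concentration.

- The results come from one sampling theorem. The labels on the range of a generator are moved to *any* translate of that range, one coordinate at a time, without amplifying earlier errors. An adversary may corrupt a constant fraction of the labels.

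  A second way of moving labels gives a deterministic learner for $AC^0[p]$ that runs in time $2^{n-n/\mathrm{polylog}\,n}$. Quasipolynomial time for $AC^0[p]$ remains open.

**Key words.** Circuit complexity; Learning; Pseudorandom generators.

**Subject classifications.** 68Q15, 68Q32.

## 1. Introduction

Sitharam [22] proved two things about certain small subspaces of $\mathbb F_2^n$. They fool $AC^0$, and each is a fixed training set from which all $AC^0$ functions of a given depth and size can be learnt deterministically. The first result has since been carried much further. Braverman [3] showed that polylog-wise independence suffices, and generators are known for circuits with symmetric gates [15], [24], [21], for formulas and branching programs [11], and for $AC^0[p]$ [5]. The second result raises the following question.

- $\star$ Is the range of such a generator also a training set, from which the target can be reconstructed deterministically in time comparable to the size of the set?

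The labels contain enough information. If a generator fools the sum of any two functions in a class, then two functions that agree on its range agree almost everywhere. However, searching for a consistent circuit takes more than $2^n$ steps. The algorithm of [22] avoids the search by estimating low order Fourier coefficients, and a single parity gate defeats that method. Oliveira and Santhanam [18] showed that deterministic learners yield hitting sets, and derandomized learners under the unproved assumption that $E$ requires large general circuits.

We answer $\star$ positively and unconditionally for two constructions. Theorem 4.3 treats a Nisan–Wigderson generator [17] for constant depth circuits with symmetric or threshold gates, including $\mathrm{MOD}_6$ and majority. Theorem 5.2 treats a shrinkage generator for formulas and branching programs. In both cases, if a fraction $\eta$ of the labels is wrong, the hypothesis has error at most $4\eta+1/n$ under the uniform distribution.

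We know of no earlier subexponential deterministic learner for these classes, except for De Morgan formulas of subquadratic size. There, Reichardt's approximate degree bound gives time $2^{\tilde O(\sqrt s)}$; see [12], which raises the question of near-cubic size. For the other classes, algorithms with running times of the form $2^{n-\text{savings}}$, in other query models, appear in [20] and [13].

For $AC^0[p]$ we fall short of $\star$. A randomized quasipolynomial learner is known [4], and we do not derandomize it. Theorem 6.2 gives a deterministic learner with savings $n/\mathrm{polylog}\,n$. The same savings were known for compression [14], where the algorithm reads the whole truth table.

The method can be described briefly. Let $S$ be the range of the generator. We keep a table of real guesses for $f$ on a translate $S+a$, and turn it into a table for $S+a+e_j$. Every translate is then at most $n$ steps away, and all tables have the same small size. A step that could double the error would be useless. We therefore project the table onto a convex set that contains the correct table, which cannot increase the squared error. The hardness behind the generator shows that, inside this set, passing to the next translate almost preserves distances.

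The closest technique is Gheorghiu's Cartesian grid [7]. It also reuses predictions as labels with additive losses, and gives randomized learners for DNFs and $AC^0$ from randomly sampled grids. Our projection step is in the spirit of Kirszbraun's extension theorem. Completing a table by a sum-of-squares relaxation is in the spirit of [2]. The seed lengths of our generators are not claimed as new.

Section 2 collects notation and known results, and Section 3 proves the sampling theorem. Sections 4 and 5 apply it to the two generators. Section 6 treats $AC^0[p]$.

## 2. Background and conventions

Boolean functions map $\mathbb F_2^n$ to $\{0,1\}$, the unit vectors are $e_1,\dots,e_n$, and log is $\log_2$. We write $f_a(x)=f(x+a)$. All classes considered are closed under these shifts. For real functions on a finite set, $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\langle u,u\rangle$.

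The size of a circuit is its number of wires, and negations are free. A *special gate* computes a symmetric function, or a linear threshold function with arbitrary weights. The size of a formula is its number of leaves, and the size of a branching program is its number of nodes. Size bounds are at least $n$, and are sufficiently large in terms of all fixed constants.

A *generator* is a map $G:Y\to\mathbb F_2^n$ on a finite set of seeds. Its range, counted with multiplicity, is the training set. The learner lists this set, reads one label per seed, and outputs a circuit. The error of that circuit is measured under the uniform distribution on $\mathbb F_2^n$.

A restriction $\rho$ leaves some coordinates free and fixes the others. We write $\rho(a)$ for the vector whose free coordinates are copied from $a$, and set $(f|\rho)(a)=f(\rho(a))$. A $\lambda$-random restriction leaves each coordinate free independently with probability $\lambda$, and fixes the others uniformly.

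A convex set is *tractable* if it is an explicit rational linear image of a simplex, or of a set $\{\mu: I+\sum_i\mu_iB_i\succeq0\}$ on which all $|\mu_i|\le1$. Its size is the length of this description.

FACT 2.1.

*(i) ([17]) For all $n$ and $\ell\geq 2$ there are $n$ explicit sets of size $\ell$, in a universe of size at most $4\ell^2$, any two of which share at most $\log n$ points.*

*(ii) ([8]) A rational convex quadratic can be minimized over a tractable set, to within an additive $\xi$, in deterministic time polynomial in the input size and $\log(1/\xi)$.*

*(iii) A special gate with at most $M$ inputs, and likewise its negation, can be written as $\sum_jc_j\prod_i\zeta_{j,i}^{x_i}$, where $|\zeta_{j,i}|=1$ and $\sum_j|c_j|=O(M\log M)$.*

PROOF. We prove (iii). A symmetric gate is a function of $\sum x_i$ modulo $M+1$, and each of its $M+1$ Fourier coefficients over that group has modulus at most 1. A threshold gate has integer weights $w_i$ of magnitude $2^{O(M\log M)}$ [16]. It therefore tests whether $\sum w_ix_i$ lies in an interval of $\mathbb Z_Q$, where $\log Q=O(M\log M)$. For $0<j<Q$, the $j$th Fourier coefficient of an interval has modulus at most $1/(2\min\{j,Q-j\})$. These bounds sum to $O(\log Q)$. □

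We also use three known results.

THEOREM 2.2.

*(i) ([9], in the form of [21, Corollary 3.2]) Let $F$ be an arbitrary gate $\Gamma$ applied to AND/OR circuits of depth $d$, with at most $s$ gates and literals in all. Let $\rho$ be $\lambda$-random, where $\lambda=\frac1{48}(48\log s)^{-(d-1)}$, and let $t\ge1$. Except with probability $s2^{-t}$, the function $F|\rho$ has a decision tree of depth $2^dt$ in which each leaf holds $\Gamma$ applied to decision trees of depth $\log s$.*

*(ii) ([11], a weak form of the pseudorandom shrinkage lemma) Fix $\alpha>0$. There is an explicit list of at most $2^{s^\alpha}$ restrictions with the following properties. A uniform member $\rho$ leaves each coordinate free with probability at least $s^{-1/3-\alpha}$. For every De Morgan formula $f$ of size $s$, the function $f|\rho$ has a De Morgan formula of size $s^{1/3+\alpha}$, except with probability $s^{-4}$.*

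*(iii) (Razborov, Smolensky [23]; this form is from [14], [5, Section 4.3]) Fix a prime $p$ and a depth $d$. For every $AC^0[p]$ circuit of size $M$ and every $t\ge1$, there is a distribution of polynomials over $\mathbb F_p$, of degree $O(t\log^{d-1}M)$, that at each input agrees with the circuit with probability at least $1-2^{-t}$.*

## 3. Translatable generators

Theorem 3.2 reduces learning to moving a table of labels by one unit vector. The two lemmas that follow it show how to make this move.

DEFINITION 3.1. *Let $C$ be a class and $G$ a generator. A* **$\gamma$-step** *in direction $j$ is a map $T_j:[0,1]^Y\to[0,1]^Y$ such that, for all $f\in C$ and all $g\in[0,1]^Y$,*
$$\|T_jg-f_{e_j}\circ G\|^2\le\|g-f\circ G\|^2+\gamma .$$
*We call $G$* **$\gamma$-translatable in time $\tau$** *if its range can be listed in time $\tau$, and every direction has a $\gamma$-step computable in deterministic time $\tau$ on tables with entries of $O(\log(1/\gamma))$ bits.*

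THEOREM 3.2. *Let $G$ be $\gamma$-translatable for $C$ in time $\tau$. Suppose that the labels $g\in\{0,1\}^Y$ differ from $f\circ G$, for some $f\in C$, on at most a fraction $\eta$ of the seeds. The following can be computed from $g$ in deterministic time $\mathrm{poly}(n,\tau)$.*

*(i) For any given $a\in\mathbb F_2^n$, a table $g_a$ with $\|g_a-f_a\circ G\|^2\le\eta+2n\gamma$.*

*(ii) A circuit that differs from $f$ on at most a fraction $4(\eta+2n\gamma)$ of $\mathbb F_2^n$.*

PROOF. For (i), apply in turn the steps $T_j$ for which $a_j=1$. This is legitimate because $C$ is closed under shifts. After each step, round all entries to the nearest multiple of $1/\lceil1/\gamma\rceil$. A step and its rounding together add at most $2\gamma$ to the squared error.

For (ii), define $H(x)=\mathbb E_y\,g_{x+G(y)}(y)$. If $x$ and $y$ are uniform and independent, then so are $a=x+G(y)$ and $y$. By convexity,
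$$\mathbb E_x\big(H(x)-f(x)\big)^2\le\mathbb E_{a,y}\big(g_a(y)-f_a(G(y))\big)^2\le\eta+2n\gamma .$$
The circuit outputs 1 when $H(x)\ge1/2$. At each mistake, $|H(x)-f(x)|\ge1/2$, and the bound follows. □

DEFINITION 3.3. *A compact convex set $\mathcal K$ of pairs $u=(u^0,u^1)$ of real functions on a finite set $\Omega$ is* **$\gamma$-contractive** *if, for all $u,v\in\mathcal K$,*
$$\|u^1-v^1\|^2\le\|u^0-v^0\|^2+\gamma .$$

LEMMA 3.4. *Let $\mathcal K$ be $\gamma$-contractive, with $\gamma\le1$, and let $g\in[0,1]^\Omega$. Let $u\in\mathcal K$ minimize $\|g-u^0\|^2$ to within $\gamma^2$, and let $g'$ be $u^1$ with its entries clipped to $[0,1]$. Then every $[0,1]$-valued $v\in\mathcal K$ satisfies*
$$\|g'-v^1\|^2\le\|g-v^0\|^2+4\gamma .$$

PROOF. Let $u^*$ be the point nearest to $g$ in the convex set $\{w^0:w\in\mathcal K\}$. For all $w\in\mathcal K$,
$$\|g-w^0\|^2\ge\|g-u^*\|^2+\|w^0-u^*\|^2 .$$
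Taking $w=u$ gives $\|u^0-u^*\|\le\gamma$. Taking $w=v$ gives $\|v^0-u^*\|\le\|g-v^0\|\le1$. Hence $\|u^0-v^0\|^2\le\|g-v^0\|^2+3\gamma$. Passing to second components adds at most $\gamma$. Clipping moves no entry away from $v^1$. □

We apply this lemma to small cells of the seed set. Fix a direction $j$. A *$\gamma$-cover* is a distribution of partitions of $Y$ into cells, together with a tractable $\gamma$-contractive set on each cell. It must not depend on the target. The set $\{(0,0)\}$ is always available, and we call it trivial.

Given $f$, the *miss* of a cell is the least fraction of its seeds $y$ for which
$$(v^0(y),v^1(y))\ne\big(f(G(y)),\,f(G(y)+e_j)\big),$$
where $v$ ranges over the $[0,1]$-valued members of the cell's convex set. All the sets we use have such members.

LEMMA 3.5. *Suppose that, for every $f\in C$, the cell containing a uniform seed in a random partition of a $\gamma$-cover has expected miss at most $\nu$. Then there is a $(4\gamma+2\nu)$-step in direction $j$. It is computable in time polynomial in $\log(1/\gamma)$ and the total size of the cover.*

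PROOF. Fix a partition, and apply the procedure of Lemma 3.4 on each cell, using Fact 2.1(ii). Consider a cell with miss $\nu'$, attained by $v$. All entries lie in $[0,1]$, so on this cell
$$\|g'-f_{e_j}\circ G\|^2\le\|g'-v^1\|^2+\nu'\le\|g-v^0\|^2+4\gamma+\nu'\le\|g-f\circ G\|^2+4\gamma+2\nu' .$$
Average over the cells, weighted by size, and then over the partitions. Let $T_jg$ be the average of the tables $g'$ over the partitions. By convexity it obeys the averaged bound. □

## 4. Circuits with symmetric and threshold gates

On a typical cell, the target will be a linear combination of cylinder products. There are too many of these to enumerate. The first lemma replaces their convex hull by a tractable set, to which the argument of Babai, Nisan and Szegedy [1] still applies.

Let $\Omega=\Omega_1\times\dots\times\Omega_k$, with $k\ge2$, and let $w_{-i}$ be $w$ without its $i$th coordinate. Let $\mathcal P$ be the set of *cylinder products* $\prod_{i=1}^k\phi_i(w_{-i})$, where each $\phi_i$ takes values in $[-1,1]$. The box norm is defined by
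$$\|\chi\|_\square^{2^k}=\mathbb E_{w^0,w^1}\prod_{\omega\in\{0,1\}^k}\chi(w_1^{\omega_1},\dots,w_k^{\omega_k}).$$

LEMMA 4.1. *There is a tractable convex set $\mathcal R\supseteq\mathcal P$, of size $(k|\Omega|)^{O(k2^k)}$, that is closed under pointwise products. It satisfies $|\langle\chi,q\rangle|\le\|\chi\|_\square$ for all $q\in\mathcal R$ and all real functions $\chi$.*

PROOF. Let $V$ be the set of all symbols $(i,w_{-i})$, and put $\Delta=k2^k$. Consider the real functions $\mu$ on subsets of $V$ of size at most $2\Delta$ that satisfy
$$\mu(\emptyset)=1,\qquad \big(\mu(A\oplus B)\big)_{|A|,|B|\le\Delta}\succeq0,$$
where $\oplus$ is symmetric difference. The diagonal entries equal 1, so $|\mu|\le1$. Let $\mathcal R$ consist of the functions
$$q(w)=\mu\big(\{(i,w_{-i}):1\le i\le k\}\big).$$
This set is tractable, with the stated size.

If the $\phi_i$ are $\pm1$-valued, then $\mu(A)=\prod_{(i,w_{-i})\in A}\phi_i(w_{-i})$ is admissible. Every member of $\mathcal P$ is an average of such products, so $\mathcal P\subseteq\mathcal R$. The entrywise product of two positive semidefinite matrices is positive semidefinite, so $\mathcal R$ is closed under products.

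For the inequality, choose unit vectors $\mathbf v_A$ with $\mathbf v_A\cdot\mathbf v_B=\mu(A\oplus B)$. For $0\le j\le k$, draw two independent values for each of the first $j$ coordinates, and one value for each remaining coordinate. These determine points $w^\omega$ for $\omega\in\{0,1\}^j$. Put
$$X_j=\prod_\omega\chi(w^\omega),\qquad A_j=\bigoplus_\omega\{(i,w^\omega_{-i}):i>j\},\qquad D_j=\mathbb E\,[X_j\,\mu(A_j)] .$$
Then $D_0=\langle\chi,q\rangle$ and $D_k=\|\chi\|_\square^{2^k}$.

For $j<k$, write $A_j=B\oplus B'$, where $B$ contains the symbols with $i=j+1$. Both sets have size at most $\Delta$, and $B$ does not depend on $w_{j+1}$. By the Cauchy–Schwarz inequality,
$$D_j^2=\Big(\mathbb E\big[\mathbf v_B\cdot\mathbb E_{w_{j+1}}X_j\mathbf v_{B'}\big]\Big)^2\le\mathbb E\,\big|\mathbb E_{w_{j+1}}X_j\mathbf v_{B'}\big|^2=D_{j+1}.$$
Hence $|D_0|^{2^k}\le D_k$. □

LEMMA 4.2. *Let $h:\Omega\to\{0,1\}$ and $W\ge1$. Let $\mathcal K(h,W)$ consist of the pairs*
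$$u^0(w)=U_{h(w)}(w),\qquad u^1(w)=U_{1-h(w)}(w),\qquad\text{where } U_0,U_1\in W\mathcal R .$$
*This set is tractable and $8W^2\|(-1)^h\|_\square$-contractive.*

PROOF. The set is a linear image of $\mathcal R\times\mathcal R$, and so is tractable. Let $u$ and $v$ arise from $(U_0,U_1)$ and $(U'_0,U'_1)$, and put $E_\beta=U_\beta-U'_\beta$. Then
$$\|u^0-v^0\|^2-\|u^1-v^1\|^2=\langle(-1)^h,\;E_0^2-E_1^2\rangle .$$
Each $E_\beta^2$ has the form $W^2(q^2-2qq'+q'^2)$ with $q,q'\in\mathcal R$. Apply Lemma 4.1 to each product. □

THEOREM 4.3. *Fix $d$. Circuits of depth $d$ and size $M$, made of AND and OR gates and at most $m$ special gates, can be learnt deterministically from an explicit training set in time*
$$\exp\Big((m+1)^2\,2^{O(\sqrt{\log M})}\Big).$$
*If a fraction $\eta$ of the labels is wrong, the error is at most $4\eta+1/M$.*

PROOF. We may assume $m\le M$. Let $s$ be the least power of two with $s\ge M^3$, and put $\gamma=1/s$. Let $\lambda$ be the probability given by Theorem 2.2(i) for size $s$ and depth $d+2$. Set
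$$k=\lceil\sqrt{\log s}\,\rceil,\qquad K=2^{4k}\log s,\qquad t=m+1+2\log s,\qquad W=2^{\,m+2^{d+2}t+k}\,s^m,$$
$$b=2^k\lceil\log(8W^2s)\rceil+\lceil\log(Ks)\rceil,\qquad r=\lceil\ln(Kbs)/\lambda\rceil,\qquad \ell=Kbr .$$
Then $\ell=(m+1)2^{O(\sqrt{\log M})}$, and in particular $\ell\le M^2$.

*The generator.* Divide $\ell$ bits into $K$ blocks, and each block into $b$ groups of $r$ bits. Read the $b$ group parities of block $i$ as an element $z_i\in\mathbb F_{2^b}$, and define
$$h=\mathrm{Tr}(z_1z_2\cdots z_K).$$
This is the field product of [6], composed with parities as in [19]. Take sets $J_1,\dots,J_n$ from Fact 2.1(i). A seed $y$ assigns a bit to each point of their universe, and $G(y)_i=h(y|_{J_i})$.

*The cover.* Fix a direction $j$, and write $w=y|_{J_j}$. Choose a set $R$ of positions of $w$, including each independently with probability $\lambda$. Independently, choose a uniform set $I$ of $k$ blocks. A cell is obtained by fixing all seed bits except those positions of $R$ that lie in blocks of $I$. It is thus a product of $k$ factors, one for each block of $I$.

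Call a cell *regular* if $R$ meets every group and $c=\prod_{i\notin I}z_i$ is nonzero. On a regular cell, the $z_i$ with $i\in I$ are uniform and independent. Therefore
$$\|(-1)^h\|_\square^{2^k}=\mathbb E\,(-1)^{\mathrm{Tr}\left(c\prod_{i\in I}(z_i^0+z_i^1)\right)}\le k2^{-b}\le\big(\gamma/(8W^2)\big)^{2^k}.$$
The first inequality holds because averaging over one factor $z_i^0+z_i^1$ gives zero unless another factor vanishes.

Give each regular cell the set $\mathcal K(h,W)$, which is $\gamma$-contractive by Lemma 4.2. Give the other cells the trivial set. The cell of a uniform seed is irregular with probability at most
$$Kb(1-\lambda)^r+K2^{-b}\le2\gamma. \tag{4.1}$$

*Simplifying the target.* Fix $f$ and the seed bits outside $J_j$. For $\beta\in\{0,1\}$, let $F_\beta(w)$ be the value of $f$ on $G(y)$ with the $j$th bit replaced by $\beta$. Thus
$$f(G(y))=F_{h(w)}(w),\qquad f(G(y)+e_j)=F_{1-h(w)}(w).$$
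Every other bit of $G(y)$ depends on at most $\log n$ bits of $w$. That bit and its negation therefore have DNFs with at most $n$ terms.

Let $\sigma$ be a guess for the outputs of all the special gates. Evaluate the other gates as though the guess were right. Let $F_{\beta,\sigma}(w)$ be 1 if the output wire then carries 1 and each special gate, applied to its input wires, returns its guessed value. Let it be 0 otherwise. By induction along the circuit, exactly one guess is consistent at each $w$. So $F_\beta=\sum_\sigma F_{\beta,\sigma}$, and the summands have disjoint supports.

Each $F_{\beta,\sigma}$ is a gate $\Gamma_\sigma$, with at most $M+1$ inputs, applied to AND/OR circuits of depth $d+2$. After pushing negations down, there are $O(M+n^2+\ell)\le s$ gates and literals. The gate $\Gamma_\sigma$ is a product of at most $m$ special gates or their negations, and of one input bit $x=(1-(-1)^x)/2$. It therefore has an expansion as in Fact 2.1(iii) with $\sum|c_j|\le s^m$.

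The set $R$ and the bits of $w$ outside it form a $\lambda$-random restriction $\rho$. The conclusion of Theorem 2.2(i) holds for all $\beta$ and $\sigma$, except with probability
$$2^{m+1}s2^{-t}=\gamma. \tag{4.2}$$
Fix such a $\rho$, and fix the resulting trees before $I$ is chosen. Then
$$F_\beta|\rho=\sum_{\sigma,\pi}\mathbf 1_\pi\cdot\Gamma_\sigma(T_1,T_2,\dots), \tag{4.3}$$
where $\pi$ ranges over the leaves of the outer tree for $(\beta,\sigma)$. Here $\mathbf 1_\pi$ indicates that $\pi$ is reached, and the $T_i$ are the trees of depth $\log s$ at that leaf. The summands are Boolean and have disjoint supports.

Call a summand *split* if no path in any of its trees $T_i$ reads bits from all $k$ blocks of $I$. A summand has at most $s^2$ such paths, and each meets at most $\log s$ blocks. It thus fails to be split with probability at most $s^2(\log s/K)^k\le s^{-2}$ over $I$.

Let $\tilde F_\beta$ be the sum of the split summands of (4.3). This function is Boolean. At each $w$ at most one summand is nonzero, and $I$ is independent of $w$. Hence
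$$\Pr_{I,w}\big[\tilde F_0(w)\ne F_0(w)\ \text{ or }\ \tilde F_1(w)\ne F_1(w)\big]\le2s^{-2}\le\gamma. \tag{4.4}$$

*Membership in the convex set.* We claim that $\tilde F_\beta\in W\mathcal R$ on each cell. The argument follows Håstad and Goldmann [10]. Expand $\Gamma_\sigma$ in a split summand. Each factor $\zeta^{T_i}$ is a product, over the paths of $T_i$, of functions that depend only on the bits of one path. Each of those functions ignores some block of $I$. So does each literal of $\mathbf 1_\pi$, since $k\ge2$.

Every term of the expansion is therefore $|c_j|\prod_{i\in I}\phi_i(w_{-i})$, for complex functions with $|\phi_i|\le1$. The real part of such a product is a sum of at most $2^k$ members of $\mathcal P$. There are at most $2^{m+2^{d+2}t}$ summands. So $\tilde F_\beta$ is a nonnegative combination of members of $\mathcal P$ with total weight at most $W$. Since $0\in\mathcal P$, the claim follows.

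On a regular cell, the pair $(\tilde F_{h},\tilde F_{1-h})$ is thus a Boolean member of $\mathcal K(h,W)$. By (4.1), (4.2) and (4.4), the expected miss is at most $4\gamma$. Lemma 3.5 gives a $12\gamma$-step.

There are $2^{O(\ell^2)}$ seeds and at most $2^{2\ell}$ partitions. Each convex set has size $2^{O(\ell k2^k)}\le 2^{O(\ell^2)}$. Theorem 3.2 now gives time $2^{O(\ell^2)}$ and error at most $4\eta+96n/s\le4\eta+1/M$. □

## 5. Formulas and branching programs

For these classes the restricted targets are few enough to be listed, so their convex hull is itself tractable. The generator is a sum of independent restrictions, following [11].

LEMMA 5.1. *Let $\mathcal F$ be a list of restrictions. Let $\mathcal D$ be a list of $s^{O(c)}$ Boolean functions, each depending on at most $c\le s$ variables. Suppose that a uniform $\rho\in\mathcal F$ leaves each coordinate free with probability at least $\lambda\ge s^{-0.9}$. Suppose also that $\Pr[f|\rho\notin\mathcal D]\le s^{-4}$ for every $f\in C$. Then $C$ has a generator that is $8s^{-3}$-translatable in time*
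$$s^{O(c)}\,(s|\mathcal F|)^{O(\log s)/\lambda}.$$

PROOF. Put $\gamma=s^{-3}$ and $\theta=\gamma/8$. Call the functions $PQ$ and $(PQ)_{e_j}$, for $P,Q\in\mathcal D$ and $j\le n$, the *tests*. Their number is $N=s^{O(c)}$.

We first find a small multiset $A\subseteq\mathbb F_2^n$ on which every test has its uniform mean, to within $\theta$. Take an explicit $2c$-wise independent multiset $Z$ of size $s^{O(c)}$. Every test has exactly its uniform mean on $Z$. Add points of $Z$ to $A$ one at a time, each time minimizing
$$\sum_{\text{tests }\phi}\cosh\Big(\theta\sum_{a\in A}(\phi(a)-\mathbb E\phi)\Big).$$
A random point of $Z$ multiplies this sum by at most $e^{\theta^2/2}$ in expectation, so the best point does no worse. Hence every inner sum has absolute value at most $\ln(2N)/\theta+|A|\theta/2$. It suffices to stop at $|A|=\lceil2\ln(2N)/\theta^2\rceil=s^{O(1)}$.

Let $L=\lceil\ln(1/\gamma)/\lambda\rceil\le s$. The seeds are $Y=(\mathcal F\times A)^L$, and
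$$G(\rho_1,a_1,\dots,\rho_L,a_L)=\rho_1(a_1)+\dots+\rho_L(a_L).$$

Fix a direction $j$. Seeds in which no $\rho_i$ leaves $j$ free form singleton cells with the trivial set. They make up a fraction at most $\gamma$ of $Y$. For any other seed, let $i$ be the first index for which $\rho_i$ leaves $j$ free. Its cell is obtained by varying $a_i$ alone. Identify this cell with $A$, and give it the set
$$\mathcal K=\mathrm{conv}\{(P|_A,\;P_{e_j}|_A):P\in\mathcal D\}.$$

The functions $PQ$ and $(PQ)_{e_j}$ have the same uniform mean, so their means on $A$ differ by at most $2\theta$. A difference of two members of $\mathcal K$ is a combination of the listed pairs whose coefficients have total absolute value at most 2. Expanding its square shows that $\mathcal K$ is $8\theta$-contractive, and $8\theta=\gamma$.

Put $z=\sum_{i'\ne i}\rho_{i'}(a_{i'})$ and $P=f_z|\rho_i$. On the cell, $f(G(y))=P(a_i)$ and $f(G(y)+e_j)=P(a_i+e_j)$. The miss is therefore zero whenever $P\in\mathcal D$. For each fixed $i$, the shift $z$ is independent of $\rho_i$, and $f_z\in C$. A union bound over $i$ shows that the expected miss is at most $\gamma+Ls^{-4}\le2\gamma$. Lemma 3.5 completes the proof. □

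THEOREM 5.2. *Fix $\alpha>0$. The following classes can be learnt deterministically from explicit training sets.*

*(i) De Morgan formulas of size $s$, in time $2^{s^{1/3+\alpha}}$.*

*(ii) Branching programs of size $s$, and formulas of size $s$ over the full binary basis, in time $2^{s^{1/2+\alpha}}$.*

*If a fraction $\eta$ of the labels is wrong, the error is at most $4\eta+1/s$.*

PROOF. We may assume that $\alpha$ is small, and it suffices to obtain $O(\alpha)$ in the exponents. Once Lemma 5.1 applies, Theorem 3.2 gives error at most $4\eta+64n/s^3\le4\eta+1/s$.

For (i), take $\mathcal F$ from Theorem 2.2(ii). Let $\mathcal D$ consist of the De Morgan formulas of size at most $c=s^{1/3+\alpha}$, including the constants.

For (ii), put $t=\lceil5/\alpha\rceil$, and let $\lambda$ be the largest power of two not exceeding $s^{-1/2-\alpha}$. Leave coordinates free $t$-wise independently with probability $\lambda$, and set the others to zero. This requires only $|\mathcal F|=s^{O(t)}$.

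Let $s_i$ be the number of nodes or leaves that read $x_i$, and call $x_i$ *heavy* if $s_i>\sqrt s$. There are at most $\sqrt s$ heavy variables. So $t$ or more of them are free with probability at most $(\lambda\sqrt s)^t\le s^{-5}$.

Let $X$ be the sum of $s_i/\sqrt s$ over the free variables that are not heavy. In the expansion of $\mathbb EX^t$, each pattern of equalities among the $t$ indices contributes at most 1, because $s_i/\sqrt s\le1$ and $\lambda\sqrt s\le1$. Hence $\mathbb EX^t\le t^t$, and $\Pr[X>s^\alpha]\le t^ts^{-5}$.

Nodes and leaves that read fixed variables can be removed. Thus, except with probability $s^{-4}$, the function $f|\rho$ is a decision tree on fewer than $t$ variables, with programs or formulas of size $O(s^{1/2+\alpha})$ at its leaves. These functions form a list $\mathcal D$ with $c=O(s^{1/2+\alpha})$. □

REMARK 5.3. The training sets cannot be subspaces, as they are in [22]. On a subspace of dimension $k<n$, some nonempty parity of at most $k+1$ bits vanishes. That parity is a single special gate, and has De Morgan size $O(k^2)$.

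REMARK 5.4. A smaller exponent in Theorem 5.2 would give stronger circuit lower bounds. The indicator of the complement of a small training set has the same labels as the zero function, so it lies outside the class. An exponent below $1/3$ would therefore give a function in $E$ of De Morgan size $n^{3+\Omega(1)}$. An exponent below $1/2$ would give one of branching program size $n^{2+\Omega(1)}$.

## 6. A training set for $AC^0[p]$

With unboundedly many $\mathrm{MOD}_p$ gates we have no tractable convex set. Labels can still be moved between large Hamming balls. The method combines the dimension count of [23] with the Berlekamp–Welch idea of multiplying the data by an auxiliary polynomial.

LEMMA 6.1. *Let $\Lambda=D+R$ be a square matrix over $\mathbb F_p$, where $D$ is diagonal and $R$ has rank at most $r$. Given $\Lambda$, one can compute in polynomial time a diagonal matrix that differs from $D$ in at most $2r$ places.*

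PROOF. Maintain disjoint index sets $I,J$ of equal size, initially empty, such that $\Lambda_{I,J}=R_{I,J}$ is invertible. For $i,j\notin I\cup J$, put
$$R'_{ij}=R_{ij}-\Lambda_{i,J}\,\Lambda_{I,J}^{-1}\,\Lambda_{I,j}.$$
When $i\ne j$, this entry can be computed from $\Lambda$. If some such entry is nonzero, add $i$ to $I$ and $j$ to $J$, which preserves invertibility.

When the process stops, $R'$ is diagonal. It is a Schur complement in a submatrix of $R$, so it has at most $r-|I|$ nonzero entries. For $i\notin I\cup J$, output
$$\Lambda_{ii}-\Lambda_{i,J}\,\Lambda_{I,J}^{-1}\,\Lambda_{I,i}=D_{ii}+R'_{ii}.$$
Output zero elsewhere. There are at most $(r-|I|)+2|I|\le2r$ mistakes. □

THEOREM 6.2. *Fix a prime $p$ and a depth $d$. Polynomial size $AC^0[p]$ circuits of depth $d$ can be learnt deterministically, with error $1/n$, from correct labels on an explicit training set, in time $2^{n-\Omega(n/\log^{2d-2}n)}$.*

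PROOF. Choose an integer $\kappa=O(\log^{d-1}n)$ such that the degree in Theorem 2.2(iii) is at most $\kappa t$. For a small absolute constant $c>0$, put
$$\ell=\lfloor cn\rfloor,\qquad \delta=1/(100\kappa),\qquad t=\lceil3\log n\rceil,\qquad a=\lfloor(1/2-\delta)\ell\rfloor .$$
Let $B$ and $B'$ be the Hamming balls about the origin in $\{0,1\}^\ell$ with radii $a$ and $a'=a-\kappa t$. For large $n$ we have $a'\ge(1/2-2\delta)\ell$. Comparing consecutive binomial coefficients gives
$$\frac{|B|}{|B'|}\le(\ell+1)\Big(\frac{1+4\delta}{1-4\delta}\Big)^{\kappa t}\le(\ell+1)2^{t/5}.$$
The training set is $B\times\{0,1\}^{n-\ell}$. Its size is at most $2^ne^{-2\delta^2\ell}$.

Fix the last $n-\ell$ bits, and let $f$ denote the resulting function of $\ell$ bits. By averaging, some polynomial $P$ of degree at most $\kappa t$ differs from $f$ on at most a fraction $2^{1-t}$ of $B$, and also of $\{0,1\}^\ell$.

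Every $\mathbb F_p$-valued function on a Hamming ball of radius $\varrho$ has a unique multilinear interpolant of degree at most $\varrho$. For a ball about the origin this follows by triangularity, and for other balls by substituting $1-x_i$ for $x_i$.

For a multilinear $E$ of degree at most $a'$, let $\Phi(E)$ be the interpolant of $Ef$ on $B$. This can be computed from the labels. Since $EP$ has degree at most $a$, the function $\Phi(E)-EP$ is the interpolant of $E\cdot(f-P)$ on $B$. The linear map $E\mapsto\Phi(E)-EP$ therefore has rank at most $r=2^{1-t}|B|$.

Take any centre $z\in\{0,1\}^\ell$. For $x\in B'+z$, let $E_x$ be the polynomial of degree at most $a'$ that equals 1 at $x$ and 0 on the rest of $B'+z$. The matrix
$$\Lambda_{x,x'}=\Phi(E_x)(x'),\qquad x,x'\in B'+z,$$
is the sum of $\mathrm{diag}(P(x))$ and a matrix of rank at most $r$. Lemma 6.1 recovers $P$ on all but a fraction $2r/|B'|\le4(\ell+1)2^{-4t/5}$ of $B'+z$.

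To predict at $x$, take a plurality vote over the centres $z\in x+B'$, and output 1 if the winning value is 1. The vote can differ from $P(x)$ only if at least half of these centres err at $x$. The total error is therefore at most
$$8(\ell+1)2^{-4t/5}+2^{1-t}\le1/n .$$
The hypothesis consists of the table of labels and a decoding circuit of size $2^{O(\ell)}$. For small $c$, that circuit can be built in time $2^{n/2}$. □

OPEN QUESTION 6.3. *Can $AC^0[p]$ be learnt deterministically in quasipolynomial time?*

For $p=2$, the correlation bound of [5] supplies a function $h$ on polylogarithmically many bits for which the construction of Lemma 4.2 remains contractive when $W\mathcal R$ is replaced by the convex hull of the low degree polynomials. What is missing is an analogue of Lemma 4.1: a tractable relaxation of that hull for which the correlation bound still holds.

## References

[1] L. Babai, N. Nisan, M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS* **45**, 1992.

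[2] B. Barak, A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. COLT*, 2016.

[3] M. Braverman, Polylogarithmic independence fools $AC^0$ circuits. *JACM* **57**, 2010.

[4] M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova, Learning algorithms from natural proofs. In *Proc. CCC*, 2016.

[5] E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, E. Viola, Exponential correlation bounds for polynomials. arXiv:2609.28839.

[6] J. Ford, A. Gál, Hadamard tensors and lower bounds on multiparty communication complexity. *Computational Complexity* **22**, 2013.

[7] A. Gheorghiu, Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[8] M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*. Springer, 1988.

[9] J. Håstad, On the correlation of parity and small-depth circuits. *SIAM J. Computing* **43**, 2014.

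[10] J. Håstad, M. Goldmann, On the power of small-depth threshold circuits. *Computational Complexity* **1**, 1991.

[11] R. Impagliazzo, R. Meka, D. Zuckerman, Pseudorandomness from shrinkage. *JACM* **66**, 2019.

[12] V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis, I. C. Oliveira, Algorithms and lower bounds for De Morgan formulas of low-communication leaf gates. arXiv:2002.08533.

[13] A. Karchmer, Agnostic membership query learning with nontrivial savings: new results, techniques. arXiv:2311.06690.

[14] S. Kopparty, S. Srinivasan, Certifying polynomials for $AC^0[\oplus]$ circuits, with applications to lower bounds and circuit compression. *Theory of Computing* **14**, 2018.

[15] M. Luby, B. Veličković, A. Wigderson, Deterministic approximate counting of depth-2 circuits. In *Proc. ISTCS*, 1993.

[16] S. Muroga, *Threshold logic and its applications*. Wiley, 1971.

[17] N. Nisan, A. Wigderson, Hardness vs randomness. *JCSS* **49**, 1994.

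[18] I. C. Oliveira, R. Santhanam, Pseudo-derandomizing learning and approximation. In *Proc. RANDOM*, 2018.

[19] A. Razborov, A. Wigderson, $n^{\Omega(\log n)}$ lower bounds on the size of depth-3 threshold circuits with AND gates at the bottom. *Information Processing Letters* **45**, 1993.

[20] R. Servedio, L.-Y. Tan, What circuit classes can be learned with non-trivial savings? In *Proc. ITCS*, 2017.

[21] R. Servedio, L.-Y. Tan, Luby–Veličković–Wigderson revisited: improved correlation bounds and pseudorandom generators for depth-two circuits. In *Proc. RANDOM*, 2018; arXiv:1803.04553.

[22] M. Sitharam, Pseudorandom generators and learning algorithms for $AC^0$. *Computational Complexity* **5**, 1995.

[23] R. Smolensky, Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *Proc. STOC*, 1987.

[24] E. Viola, Pseudorandom bits for constant-depth circuits with few arbitrary symmetric gates. *SIAM J. Computing* **36**, 2007.
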